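# Steering Markovian Agents over an Unbounded Horizon Is Undecidable, Even with a Known Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator can use subsidies to move learning agents from a poor equilibrium to a good one. Huang et al. (2025) prove that natural policy gradient (NPG) agents can be steered when the cap on subsidies is large, and they propose to optimize the cost of doing so. We establish limits on both results when the horizon is not bounded in advance. Our agents have two actions, play a known one-shot game with rewards in $[0,1]$, and run exact NPG with a known learning rate of at most 1.

First, for every finite cap, we give 57-agent games with a fixed initial policy in which the infimal cost of reaching the payoff-dominant equilibrium is either zero or at least an explicit constant. It is undecidable which case holds. Second, for every rational cap below 1, it is undecidable whether that equilibrium can be reached at any cost. This holds for games arbitrarily close to a many-agent Stag Hunt whose safe action pays exactly the cap. In both settings, no computable function bounds the horizon that the mediator needs. Without subsidies, the agents converge to the poor equilibrium in all our games. The constructions use exact relations among the rewards, and we make no claim about generic games.

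## 1 Introduction

Independent learners often settle on an outcome that all of them would like to leave. In the Stag Hunt, everyone is best off when everyone hunts, but hunting without the others earns nothing, and the agents may learn to gather instead. A mediator can respond with temporary subsidies. Before starting, it would like to know whether subsidies can succeed, how much they will cost, and how long they must last.

Huang et al. (2025) formalize this task for *Markovian agents*, whose next policy depends on their current policy and the subsidized rewards. They measure a strategy by its ***steering gap***, the shortfall of the final policy from the goal, and its ***steering cost***, the total expected payment. They ask when a strategy with a small gap exists, and they prove that one exists for NPG agents if the horizon $T$ and the per-step cap $U_{\max}$ are large enough. They then use reinforcement learning to optimize a combination of gap and cost.

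One might hope to sharpen their sufficient condition into a test that works for every cap. One might also hope to compute the smallest budget that suffices, along with a horizon at which it nearly suffices. This leads to our question:

> *If the game and the learning rule are known exactly, can the mediator compute whether, and how cheaply, the agents can be steered?*

Both answers are negative in general. Our contributions concern exact NPG agents with two actions and a learning rate $\alpha\le1$.

- **Steering Cost.** In Sec. 4 we construct 57-agent games in which it is undecidable whether the infimal cost over all horizons is $0$ or $\Omega(\exp(-\alpha U_{\max})/\alpha)$. The same games work for every finite cap, including the caps for which Huang et al. guarantee success. A budget of $4/\alpha$ always suffices in these games. So when $\alpha U_{\max}\le1$, no algorithm can tell whether steering is essentially free or this budget is optimal up to an absolute constant.

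- **Existence.** In Sec. 5 we show that, for every rational $U_{\max}<1$, it is undecidable whether the gap can be made arbitrarily small or must stay close to 1. The games are small perturbations of a Stag Hunt whose safe action pays $U_{\max}$. For $U_{\max}\ge1$, the same question has a simple test.

- **Horizon and Objective.** In Sec. 6 we deduce that the necessary horizon has no computable bound. We also deduce that the best value of the objective of Huang et al. over all horizons is uncomputable.

### 1.1 Closely Related Works

**Steering Learning Dynamics.** B. H. Zhang et al. (2023) steer no-regret learners by payments. Canyakmaz et al. (2024), Huang et al. (2025) and Widmer et al. (2025) allow model uncertainty. H. Zhang et al. (2026) give controllability conditions for a controller who is one of the players. These works provide algorithms and conditions for success. We study what can be computed once all uncertainty is removed.

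**Hardness of Planning against Learners.** Maximizing one's own payoff against a known learner is NP-hard in several models (Assos et al., 2024; 2025; Overman, 2026; see also Su and Vlatakis-Gkaragkounis, 2026). Our results concern payments and a free horizon. They rule out algorithms of any running time, with the numbers of agents and actions held fixed.

**Undecidability in Game Dynamics.** The closest results concern unsteered learning. Andrade et al. (2023) prove that reachability is undecidable for replicator dynamics. Hirota (2026) obtains noncomputable basin probabilities, also for multiplicative weights. Such statements do not bound the steering cost from below, since a trajectory that misses the target might reach it after a tiny intervention. We need a bound that survives every allocation of a fixed budget over arbitrarily many steps. Moreover, our unsteered trajectories all have the same known limit, so the difficulty comes entirely from the mediator's choices.

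**Techniques.** We reduce from emptiness of probabilistic automata (Nasu and Honda, 1969; Rote, 2024), as Madani et al. (2003) do for partially observable planning. The passage to bounded matrix products in Lem. 3.3 is due to Blondel and Tsitsiklis (2000), and the norm $V$ below is the construction of Rota and Strang (1960). Our "mass" is a relative entropy, a standard Lyapunov function for replicator dynamics (Hofbauer and Sigmund, 1998). What we add is the embedding into subsidized NPG and the potential functions that control arbitrary payments in discrete time.

## 2 Preliminary

**Games with Two Actions.** We use the model of Huang et al. (2025) with one state and game horizon one. Each of $N$ agents chooses Hunt ($\mathtt H$) or Gather ($\mathtt G$). A joint action is a vector $\mathbf a\in\{0,1\}^N$, where 1 means Hunt, and agent $n$ receives $r^n(\mathbf a)\in[0,1]$.

Agent $n$ hunts with probability $p_n$, and its *logit* is $z_n=\log(p_n/(1-p_n))$. Let $D_n(p)$ be its expected reward from $\mathtt H$ minus its expected reward from $\mathtt G$. This is a multilinear function of the other agents' probabilities.

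**Steering Dynamics.** We write $U=U_{\max}$. At step $t$, the mediator offers each agent an extra reward in $[0,U]$, which may depend on the joint action. Let $u^{\mathtt H}_{n,t},u^{\mathtt G}_{n,t}\in[0,U]$ be its expectations given the agent's own action. The exact NPG update and the cost of the step are

$$
z_{n,t+1}=z_{n,t}+\alpha\big(D_n(p_t)+u^{\mathtt H}_{n,t}-u^{\mathtt G}_{n,t}\big),\qquad
\mathrm{cost}_t=\sum_n\big(p_{n,t}u^{\mathtt H}_{n,t}+(1-p_{n,t})u^{\mathtt G}_{n,t}\big).
\tag{1}
$$

We call $\alpha D_n(p_t)$ the *drift* of agent $n$.

**Steering Gap and Cost.** The goal function is the probability that everyone hunts. For a randomized, history-dependent strategy $\psi$, define

$$
\Delta_{\psi,T}=1-\mathbb E\prod_n p_{n,T+1},\qquad C_{\psi,T}=\mathbb E\sum_{t=1}^T\mathrm{cost}_t,\qquad \Psi^\epsilon_T=\{\psi:\Delta_{\psi,T}\le\epsilon\}.
$$

The agents are *steerable* if for every $\epsilon>0$ there is a $T$ with $\Psi_T^\epsilon\neq\emptyset$. The *infimal cost* is

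$$
C^*=\sup_{\epsilon>0}\ \inf\{C_{\psi,T}:T\ge1,\ \psi\in\Psi^\epsilon_T\}.
$$

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $\mathbf e_i$ is a unit vector, and vector inequalities are coordinatewise.

## 3 From Probabilistic Automata to Transfers of Mass

**Definition 3.1 (Automaton).** An *automaton* consists of four rational column-stochastic $6\times6$ matrices $M_1,\dots,M_4$ and a rational vector $h\in[0,1]^6$. It is *nonempty* if $h^\top Q\mathbf e_1>1/2$ for some product $Q$ of these matrices, and *empty* otherwise. Products may repeat factors, and the identity counts as a product.

**Theorem 3.2 (Rote, 2024, Theorem 2(a), with cutpoint $1/2$).** *It is undecidable whether a given automaton is empty.*

Add a fifth matrix $M_5=2\mathbf e_1h^\top$. All five matrices are nonnegative, with column sums at most 2.

**Lemma 3.3.** *If the automaton is nonempty, some product $M$ of $M_1,\dots,M_5$ satisfies $M\mathbf e_1=\rho\,\mathbf e_1$ with $\rho>1$. If it is empty, then $\|Mx\|\le2\|x\|$ for every such product $M$ and every $x\ge0$.*

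**Banks and Transfers.** Take seven *banks* $X,Y_1,\dots,Y_5,Z$, each with six *registers* $(B,i)$. Let $\mathcal R$ be the set of all 42 registers, and call $\ell=(X,1)$ the *leader*. There are eleven directed edges $e$, each with a matrix $M_e$:

- $X\to Y_j$ has matrix $M_j$, for $j=1,\dots,5$;
- the five edges $Y_j\to Z$ and the edge $Z\to X$ have the identity matrix.

For $m\in\mathbb R^{\mathcal R}$, let $m_B$ be its part in bank $B$. Let $[y]_B$ be the vector that equals $y$ on $B$ and zero elsewhere. For $e=(B,B')$, a *transfer* of $y$ along $e$ adds the vector

$$
S_ey=[M_ey]_{B'}-[y]_B .
$$

Complete transfers around the triangle $X\to Y_j\to Z\to X$ multiply the content of $X$ by $M_j$. A nonempty automaton therefore allows unlimited growth.

For an empty automaton, we need to control incomplete transfers as well. On nonnegative vectors, define

$$
V(x)=\sup_{M}\|Mx\|,\qquad \Lambda(m)=\max_{e=(B,B')}V(M_em_B+m_{B'}),
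$$

where $M$ ranges over all products of the five matrices.

**Lemma 3.4.** *Suppose that the automaton is empty, and let $m\ge0$.*

*(a) $\Lambda$ is convex, positively homogeneous and nondecreasing, and $\Lambda(m)\ge\|m_B\|$ for every bank $B$.*

*(b) $\Lambda(m+\xi)\le\Lambda(m)+2\|\xi\|$ for every $\xi\ge0$.*

*(c) If $e=(B,B')$ and $0\le y\le m_B$, then*

$$
\Lambda(m+S_ey)\le\Lambda(m)+2\sum_{n\in\mathcal R\setminus(B\cup B')}m_n .
$$

Thus a transfer can increase $\Lambda$ only if a third bank is occupied. Both of our games penalize such transfers. The proofs for this section are in Appx. A.

## 4 Uncomputability of the Steering Cost

**Theorem 4.1.** *An algorithm maps each automaton to a 57-agent game with rational rewards, in which all-Hunt is a strict Nash equilibrium and the unique best outcome for every agent. Let every agent start at $p_n=10^{-4}$. For every $\alpha\in(0,1]$ and $U\in(0,\infty)$, the following hold with*

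$$
c=\frac{\exp(-\alpha U)}{60\,\alpha}.
$$

1. *Without payments, the agents converge to the equilibrium all-Gather. With payments, $C^*\le4/\alpha$.*
2. *If the automaton is nonempty, there are finite payment sequences of arbitrarily small total cost after which the agents converge to all-Hunt unaided. In particular, $C^*=0$.*
3. *If the automaton is empty, then $\prod_np_n\le0.01$ throughout every run of total cost at most $c$. In particular, $\Delta_{\psi,T}+C_{\psi,T}/c\ge0.99$ for all $\psi$ and $T$, and $C^*\ge0.99c$.*

**Subsidies as Stored Mass.** Define the *mass* of agent $n$ by

$$
m_n=-\log(1-p_n)=\log(1+\exp z_n).
$$

A small subsidy $u$ on Hunt costs $p_nu$ and adds about $\alpha p_nu$ to the mass. So the mediator can buy mass at a price of about $1/\alpha$ per unit. Our game lets it multiply a tiny purchase exactly when the automaton is nonempty.

**The Working Agents.** There is one agent for each register and one *valve* agent for each edge. These 53 agents form the set $W$. For $n\in W$, define a polynomial $a_n(p)$ as follows. For the registers, each edge $e=(B,B')$ contributes

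$$
-p_e\prod_{k}p_{B',k}\ \text{ to }a_{B,i},\qquad\qquad p_e\,(M_ep_B)_i\prod_{k\ne i}p_{B',k}\ \text{ to }a_{B',i}.
$$

For its valve, set

$$
a_e=-18g_e,\qquad g_e=\sum_{n\in W\setminus(B\cup B'\cup\{e\})}p_n .
$$

These choices give

$$
(p_na_n)_{n\in\mathcal R}=\sum_eS_ey_e,\qquad y_e=p_e\Big(\prod_kp_{B',k}\Big)p_B .
\tag{2}
$$

Since $dm_n/dz_n=p_n$, the flow $\dot z=a(p)$ performs transfers of mass. A valve loses its own mass whenever a third bank or another valve is occupied. We have $|a_n|\le12\sum_ep_e$ for registers, and $|a_n|\le720$ for all $n\in W$.

**The Full Game.** Add a *gate* $\mathsf g$, a *brake* $\mathsf b$, and two *triggers* $\mathsf t_1,\mathsf t_2$. Put $\omega=p_{\mathsf t_1}p_{\mathsf t_2}$, $K=1000$ and $\gamma=10^{-6}$. Define

$$
\begin{aligned}
A_n&=p_{\mathsf g}a_n-Kp_{\mathsf b}+4K\omega\quad(n\in W),\\
A_{\mathsf g}&=-p_{\mathsf b}+4K\omega,& A_{\mathsf b}&=-p_{\mathsf g}+4K\omega,\\
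A_{\mathsf t_1}&=48Kp_{\mathsf t_2}(2p_\ell-1),& A_{\mathsf t_2}&=48Kp_{\mathsf t_1}(2p_\ell-1).
\end{aligned}
$$

Every $A_n$ is multilinear, does not involve $p_n$, and satisfies $|\gamma A_n|\le0.048$. Hence the rewards

$$
r^n(\mathbf a)=\frac14+\frac12\prod_{k\ne n}\mathbf a_k+\gamma\,\mathbf a_nA_n(\mathbf a)
$$

lie in $[0,1]$ and give $D_n=\gamma A_n$.

The gate and brake let the initial mass decay for free. The gate then sets the speed of the transfers. Once the leader has enough mass, the triggers can carry everyone to Hunt.

The main difficulty is the lower bound. Mass is a convex function of the logit, so a discrete NPG step creates mass at second order. Over an unbounded horizon, this could supply the mediator for free. We absorb the surplus exactly, using a correction to $\Lambda$ that couples each valve to its source bank. The proof is in Appx. B.

## 5 Undecidability of the Existence of a Steering Strategy

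The *$N$-agent Stag Hunt with safe reward $U$* pays $U$ for Gather. It pays 1 for Hunt if everyone hunts, and 0 for Hunt otherwise.

**Theorem 5.1.** *Fix rationals $U\in(0,1)$ and $\nu\in(0,1/4]$. There are an integer $N=O(\log(1/\min\{\nu,U,1-U\}))$ and an algorithm that maps each automaton to an $N$-agent game whose rewards are rational and within $\nu$ of the Stag Hunt with safe reward $U$. For the cap $U$, the uniform initial policy and every $\alpha\in(0,1]$, the following hold.*

1. *Without payments, the agents converge to all-Gather.*
2. *If the automaton is nonempty, the agents are steerable.*
3. *If the automaton is empty, then $\Delta_{\psi,T}\ge1-\nu$ for all $\psi$ and $T$, whatever the cost.*

Here the full subsidy only offsets the safe reward, so the mediator cannot fill a register directly. It must borrow mass. A group of *auditor* agents records the debt in their logits, together with a fine for each improper transfer. The auditors come to prefer Hunt only if more is repaid than is owed. The construction and proof are in Appx. C.

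**Remark 5.2 (The Range of Caps Is Sharp).** Let $U\ge1$ and take any two-action game with the uniform initial policy. If some $D_n+U$ is identically zero, then $z_n$ cannot rise, and the agents are not steerable. Otherwise each $D_n+U$ is a nonzero, nonnegative multilinear function, so it is positive on the open cube. The mediator can then give every logit the same increment $\alpha\min_n(D_n+U)$. By continuity, the common logit has no finite limit. So for $U\ge1$, steerability can be read from the rewards.

## 6 Consequences for Computing Optimal Steering Strategies

With a known model and a weight $\beta>0$, the objective of Huang et al. (2025) has the optimal value

$$
\mathrm{OPT}_T=\sup_\psi\big[\beta(1-\Delta_{\psi,T})-C_{\psi,T}\big].
$$

**Corollary 6.1.** *Fix rational $\alpha\in(0,1]$, $U>0$ and $\beta>0$.*

1. *On the games of Thm. 4.1, no algorithm computes $C^*$ within additive error $c/3$, or within any finite multiplicative factor.*
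2. *On the same games, no algorithm computes $\sup_T\mathrm{OPT}_T$ within additive error $\min\{\beta,c\}/3$.*
3. *Among these games with $C^*=0$, no computable function of the game bounds the least $T$ at which $\Delta_{\psi,T}+C_{\psi,T}/c\le1/4$ is achievable. If $U<1$, the same holds for the least $T$ with $\Psi_T^{1/4}\ne\emptyset$ among the steerable games of Thm. 5.1.*

The proof is in Appx. D. In particular, solving the objective at longer and longer horizons approaches the best value, but no computable rule can say when to stop.

## 7 Conclusion

For NPG agents and a free horizon, exact knowledge of the model does not make steering computable. The large-cap existence theorem cannot be extended to a decidable criterion at any rational cap below 1. At every finite cap, the cheapest budget cannot be approximated.

Our games rely on exact relations among the rewards. In Thm. 4.1 every agent is indifferent at all-Gather, and in Thm. 5.1 the safe reward is matched to the cap. We leave open whether the results persist for generic games, for potential games, or for two agents.

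## A Missing Proofs in Section 3

**Proof of Lem. 3.3.** If $h^\top Q\mathbf e_1>1/2$, take $M=M_5Q$.

Now let the automaton be empty. A product without $M_5$ preserves the norm of $x\ge0$. Any other product has the form $Q_0M_5Q_1\cdots M_5Q_j$, where each $Q_i$ is a product of $M_1,\dots,M_4$. It maps $x$ to

$$
Q_0\mathbf e_1\cdot\prod_{i=1}^{j-1}\big(2h^\top Q_i\mathbf e_1\big)\cdot 2h^\top Q_jx .
$$

The vector $Q_0\mathbf e_1$ has norm 1, the middle factors lie in $[0,1]$, and the last factor lies in $[0,2\|x\|]$. ∎

**Proof of Lem. 3.4.** On the orthant, $V$ is a supremum of nonnegative linear functions. It is therefore convex, homogeneous, subadditive and nondecreasing. It satisfies $\|x\|\le V(x)\le2\|x\|$ and $V(M_ex)\le V(x)$. Since every bank has an incoming edge, (a) and (b) follow.

For (c), let $m'=m+S_ey$ and consider the terms in the maximum. The term of $e$ is unchanged. Terms of edges that do not touch $B'$ cannot increase. Any remaining edge joins $B'$ to a bank $B''\notin\{B,B'\}$, because no two edges join the same pair of banks. Its term is at most

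$$
V(m'_{B'})+V(m_{B''})\le V(M_em'_B+m'_{B'})+2\|m_{B''}\|\le\Lambda(m)+2\|m_{B''}\|.\qquad∎
$$

## B Missing Proofs in Section 4

Write $\lambda=\alpha\gamma\le10^{-6}$. Adding $x$ to a logit multiplies the probability $p$ by at most $\exp|x|$. It changes the mass by $m'-m=\log(1+p(\exp x-1))$, so

$$
m'-m\ge px,\qquad m'-m\le px+px^2\ \ (|x|\le1),\qquad m'-m\le px\exp x\ \ (x\ge0).
\tag{3}
$$

We always have $p\le m$, and $m\le2p$ when $m\le1$. We also use two facts about the game.

- **(F1)** If $p_\ell\le1/4$, an unpaid step lowers each trigger's mass by at least $12\lambda K\omega$. Indeed, the drift $x$ of $\mathsf t_1$ lies in $[-1/2,\,-24\lambda Kp_{\mathsf t_2}]$, and (3) bounds the change by $p_{\mathsf t_1}x/2$. The other trigger is symmetric.
- **(F2)** If $\omega\ge1/2$ and $p_\ell\ge3/4$, every $A_n$ is at least 1. This region is therefore invariant under unpaid steps, and within it all logits tend to $+\infty$.

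By (F2), all-Hunt is a strict equilibrium. It pays every agent more than $3/4$, while every other outcome pays at most $3/4$. All-Gather is an equilibrium because $A_n(0)=0$.

### B.1 The Dynamics without Payments

**Lemma B.1.** *Without payments, every $p_{n,t}$ tends to 0 and every $|z_{n,t}|$ is $O(\log t)$. The gate, brake and triggers have probabilities $O(1/t)$.*

*Proof.* By symmetry, $p_{\mathsf g}=p_{\mathsf b}$ and $p_{\mathsf t_1}=p_{\mathsf t_2}$ at all times. Put $\theta_t=4\lambda K\omega_t$. A working agent has drift at most $-280\lambda p_{\mathsf g,t}+\theta_t$.

As long as $p_\ell\le1/4$, fact (F1) gives $\sum_t\theta_t\le m_{\mathsf t_1,1}/3<1$. No logit can then exceed its initial value by more than 1. By induction, all probabilities stay below $3\cdot10^{-4}$ forever, and $\sum_t\theta_t\le1$.

Each of the four auxiliary agents therefore satisfies $z_{t+1}\le z_t-\lambda p_t+\theta_t$. Since $p_t\exp(-z_t)=1-p_t\ge1/2$,

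$$
\exp(-z_{t+1})\ge\exp(-\theta_t)\big(\exp(-z_t)+\lambda/2\big).
$$

This gives $p_t=O(1/t)$ for these agents. All drifts are then $O(1/t)$, so all logits are $O(\log t)$ in absolute value. Finally, $z_{\mathsf g,t}\to-\infty$ forces $\sum_tp_{\mathsf b,t}=\sum_tp_{\mathsf g,t}=\infty$. Hence every working logit tends to $-\infty$. ∎

### B.2 The Lower Bound for an Empty Automaton

In this subsection the automaton is empty, and $m\in[0,\infty)^W$ is the vector of working masses. The function $\Lambda$ acts on its register part. Define

$$
\Phi(m)=\Lambda(m)+\sum_{e=(B,B')}m_e\big(1+\|m_B\|\big).
$$

By Lem. 3.4(a), $\Phi$ is nondecreasing, $m_n\le\Phi(m)$ for each $n\in W$, and $\|m\|\le7\Phi(m)$. Moreover,

$$
\Phi(m+\xi)\le\Phi(m)+3\|\xi\|\qquad\text{if }\xi\ge0\text{ and }\|m\|,\|\xi\|\le1 .
\tag{4}
$$

To see this, first add the register part of $\xi$, which raises $\Phi$ by at most $2+\sum_em_e\le3$ per unit. Then add the valve part, which raises it by at most $1+\|m+\xi\|\le3$ per unit.

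**Lemma B.2 (Discrete Steps Do Not Increase $\Phi$).** *Let the working logits $z$ have masses $m$ with $\|m\|\le1$, and let $0\le s\le10^{-6}$. The masses $\bar m$ of the logits $z+s\,a(p)$ satisfy $\Phi(\bar m)\le\Phi(m)$.*

*Proof.* With $y_e$ as in (2), put

$$
\Gamma=\sum_ep_eg_e,\qquad F=\sum_ep_e\|y_e\|.
$$

For $e=(B,B')$ we have $y_e\le p_em_B$, and hence $\|y_e\|\le p_e$. Also, $\sum_e\sum_{e'\ne e}p_ep_{e'}\le\Gamma$.

*The second-order surplus.* By (2) and (3),

$$
\bar m_{\mathcal R}\le m_{\mathcal R}+s\sum_eS_ey_e+\zeta,\qquad\zeta_n=s^2p_na_n^2\quad(n\in\mathcal R).
\tag{5}
$$

The bounds $|a_n|\le12\sum_ep_e$ and $\sum_{n\in\mathcal R}p_n|a_n|\le3\sum_e\|y_e\|$ give

$$
\|\zeta\|\le36s^2\sum_{e,e'}p_e\|y_{e'}\|\le36s^2(F+\Gamma).
\tag{6}
$$

*The change in $\Lambda$.* We have the convex combination

$$
m_{\mathcal R}+s\sum_eS_ey_e=\Big(1-s\sum_ep_e\Big)m_{\mathcal R}+\sum_esp_e\big(m_{\mathcal R}+S_e(y_e/p_e)\big).
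$$

The register mass outside the two banks of $e$ is at most $2g_e$. So Lem. 3.4 and (5) give

$$
\Lambda(\bar m)-\Lambda(m)\le4s\Gamma+2\|\zeta\|.
\tag{7}
$$

*The change in the valve terms.* Fix $e=(B,B')$. Since $18sg_e\le1/2$, inequality (3) gives $\bar m_e-m_e\le-9sp_eg_e$. By (5),

$$
\|\bar m_B\|-\|m_B\|\le-s\|y_e\|+2s\sum_{e'\ne e}p_{e'}+\|\zeta\|.
$$

Using $p_e\le m_e\le2p_e$, the term of $e$ changes by

$$
\begin{aligned}
&(\bar m_e-m_e)(1+\|\bar m_B\|)+m_e(\|\bar m_B\|-\|m_B\|)\\
&\qquad\le-9sp_eg_e-sp_e\|y_e\|+4sp_e\sum_{e'\ne e}p_{e'}+m_e\|\zeta\|.
\end{aligned}
$$

The sum over $e$ is at most $-5s\Gamma-sF+\|\zeta\|$. Adding (7) and using (6),

$$
\Phi(\bar m)-\Phi(m)\le-s(F+\Gamma)+3\|\zeta\|\le-(s-108s^2)(F+\Gamma)\le0.\qquad∎
$$

**Proof of Thm. 4.1(3).** Let $\mathcal L=\Phi+m_{\mathsf t_1}+m_{\mathsf t_2}$, and consider a run of total cost at most $c$. We claim that

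$$
\mathcal L_t\le1/7\quad\Longrightarrow\quad\mathcal L_{t+1}\le\mathcal L_t+6\alpha\exp(\alpha U)\,\mathrm{cost}_t .
\tag{8}
$$

The hypothesis gives $\|m\|\le1$ and $p_\ell\le1/7$. Apply the terms of update (1), all evaluated at $p_t$, in the following order.

1. Add $\lambda p_{\mathsf g}a$ to the working logits. By Lem. B.2, $\Phi$ does not increase, so the total working mass is still at most 1.
2. Add $x=4\lambda K\omega$ to each working logit. By (3), this adds mass at most $2x$. By (4), $\Phi$ increases by at most $24\lambda K\omega$.
3. Add the drifts of the triggers. By (F1), their total mass falls by at least $24\lambda K\omega$.
4. Subtract $\lambda Kp_{\mathsf b}$ from each working logit. This cannot increase $\Phi$.

These four operations make up the unpaid step for all agents that appear in $\mathcal L$. They do not increase $\mathcal L$ in total, and they at most double each probability.

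Now apply the payments. Those on Gather only lower masses. By (3), those on Hunt add total mass at most $2\alpha\exp(\alpha U)\,\mathrm{cost}_t\le1$. Inequality (4) then gives (8).

Initially each mass is at most $2\cdot10^{-4}$, so $\mathcal L_1\le3\cdot57\cdot2\cdot10^{-4}<0.04$. By induction,

$$
\mathcal L_t<0.04+6\alpha\exp(\alpha U)\,c=0.14<1/7
$$

throughout the run. Each working agent then hunts with probability at most $1/7$, and $\prod_np_n\le7^{-53}<0.01$.

It follows that every run, whatever its cost, satisfies $\prod_np_{n,T+1}\le0.01+\sum_t\mathrm{cost}_t/c$. Taking expectations completes the proof. ∎

### B.3 Steering at Vanishing Cost for a Nonempty Automaton

Consider the flow $\dot m_n=p_na_n(p)$ on $[0,\infty)^W$, where $p_n=1-\exp(-m_n)$. Its vector field is bounded and Lipschitz. Zero coordinates stay zero and positive coordinates stay positive. In the interior, it is the flow $\dot z=a(p)$.

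A *plan* starts at some $m^0\in(0,\infty)^W$ and makes finitely many moves. A move either follows the flow for a finite time or is a *purchase* $m\mapsto m+\xi$ with $\xi\ge0$. The *price* of the plan is $\|m^0\|$ plus the sum of the norms of its purchases.

**Lemma B.3.** *If the automaton is nonempty, there are plans of arbitrarily small price that end with $z_\ell>3$.*

*Proof.* For $m\in[0,\infty)^W$, define

$$
P(m)=\lim_{\theta\downarrow0}\ \inf\{\text{price of a plan that ends within distance }\theta\text{ of }m\}.
$$

This function is lower semicontinuous. It satisfies $P(m)\le\|m\|$, and $P(m+\xi)\le P(m)+\|\xi\|$ for $\xi\ge0$. It does not increase along the flow, because the flow depends continuously on its starting point.

We claim that for every edge $e=(B,B')$ and every $x\ge0$,

$$
P([M_ex]_{B'})\le P([x]_B),
\tag{9}
$$

where all valve masses are zero on both sides.

Starting at $[x]_B$, add mass $\kappa>0$ to valve $e$ and to each register of $B'$, and follow the flow. All coordinates outside $B\cup B'\cup\{e\}$ stay zero. Thus $g_e=0$ and $m_e$ is constant. By (2), $M_em_B+m_{B'}$ is constant and $m_{B'}$ is nondecreasing. Therefore

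$$
\dot m_{B,i}\le-(1-\exp(-\kappa))^7p_{B,i},
$$

and $m_B\to0$. The limit point has registers $[M_ex+\kappa\mathbf 1]_{B'}$ and mass $\kappa$ on valve $e$. By lower semicontinuity, its value of $P$ is at most $P([x]_B)+7\kappa$. Letting $\kappa\to0$ proves (9).

Take $M$ and $\rho$ from Lem. 3.3. Applying (9) around the triangles that spell $M^j$ gives

$$
P([4\mathbf e_1]_X)\le P([4\rho^{-j}\mathbf e_1]_X)\le4\rho^{-j}\qquad\text{for every }j.
$$

So $P([4\mathbf e_1]_X)=0$. A mass close enough to 4 has logit above 3. ∎

**Lemma B.4 (Implementing a Plan).** *Take any automaton and any plan of price $P_0$ that ends with $z_\ell>3$. For every $\eta>0$, there is a finite payment sequence of cost at most $P_0/\alpha+\eta$ after which the agents converge to all-Hunt unaided.*

*Proof.* Pay nothing until a large time $t_0$, and put $\delta=t_0^{-1/2}$. Asymptotic notation refers to $t_0\to\infty$, with the plan, $\eta$, $\alpha$ and $U$ fixed.

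To *lift* a logit from $z$ to $z'\ge z$, offer subsidies on Hunt that sum to $(z'-z)/\alpha$ over $\lceil(z'-z)/(\alpha U)\rceil$ consecutive steps. Suppose the absolute drifts during these steps sum to $o(1)$. Then the logit ends at $z'+o(1)$. By the first inequality in (3), the cost is at most $(1+o(1))(m'-m)/\alpha$, where $m$ and $m'$ are the masses of $z$ and $z'$.

*Stage 1: initialization.* Lift the working agents to $m^0$ and the gate to probability $\delta$. By Lem. B.1, for large $t_0$ these are upward moves and take $O(\log t_0)$ steps.

*Stage 2: the plan.* For a flow of duration $\tau$, pay nothing for $\lceil\tau/(\lambda\delta)\rceil$ steps. For a purchase, lift each logit by the amount by which it jumps in the plan.

These two stages take $O(1/\delta)$ steps. The brake and triggers start with probabilities $O(\delta^2)$. As long as these probabilities have not doubled, their logits rise by only $O(\delta^2)$ per step. So they remain $O(\delta^2)$ throughout both stages.

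The gate and the triggers consequently have total absolute drift $O(\delta)$. In particular, $p_{\mathsf g}=O(\delta)$ in Stage 1, and $p_{\mathsf g}=(1+o(1))\delta$ in Stage 2. Working drifts are thus $O(\delta)$ per step, and they sum to $o(1)$ during the lifts. During the unpaid periods of Stage 2, the working logits satisfy

$$
z_{t+1}=z_t+\lambda\delta\big(a(p_t)+o(1)\big)
$$

uniformly in $t$. This is an Euler scheme for a bounded, globally Lipschitz vector field over a fixed time interval. The working logits therefore converge to those of the plan. For large $t_0$, Stage 2 ends with $z_\ell>3$, at a cost so far of at most $P_0/\alpha+o(1)$.

*Stage 3: the triggers.* Fix $\kappa\in(0,1/2)$ with $4U\kappa/(1-\exp(-\alpha U))\le\eta/2$. Offer each trigger $U$ on Hunt while its probability is below $\kappa$. Consider the steps until the first time that $\omega\ge1/2$ or $z_\ell<2$.

During these steps the triggers have nonnegative drift. So the odds of a paid trigger grow by a factor of at least $\exp(\alpha U)$ per step. There are $O(\log t_0)$ paid steps, and each trigger's probabilities over its paid steps sum to at most $2\kappa/(1-\exp(-\alpha U))$. The cost is therefore at most $\eta/2$, and these steps contribute $O(1)$ to $\sum_t\omega_t$.

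Once both probabilities are at least $\kappa$, both logits rise by at least a positive constant per step. The stage then ends within $O(1)$ further steps.

Thus $\sum_t\omega_t=O(1)$ over the whole stage, and the gate and brake keep probabilities $O(\delta)$. The leader's logit falls by at most $O(\delta\log t_0)=o(1)$. For large $t_0$, the stage therefore ends with $\omega\ge1/2$ and $z_\ell\ge2$. Fact (F2) completes the proof. ∎

**Proof of Thm. 4.1(1) and (2).** Convergence without payments is Lem. B.1. For any automaton, consider the plan with no moves that starts with $m_\ell=3.5$ and total mass $3.6$. It has $z_\ell>3$, so Lem. B.4 gives $C^*\le4/\alpha$. Part (2) follows from Lems. B.3 and B.4. ∎

## C Missing Proofs in Section 5

### C.1 The Construction

The agents are the 42 registers, 68 valves and $k$ auditors. Each valve $j$ has a velocity $v_j\in\mathbb R^{\mathcal R}$ and a penalty $g_j\ge0$.

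| Valve $j$ | Velocity $v_j$ | Penalty $g_j$ |
|---|---|---|
| $(e,i)$, for $e=(B,B')$ and $1\le i\le6$ | $S_e\mathbf e_i$ | $1-p_{B,i}+\sum_{n\in\mathcal R\setminus(B\cup B')}p_n$ |
| borrow, written $+$ | $7\cdot\mathbf 1$ | $0$ |
| repay, written $-$ | $-[\mathbf e_1]_X$ | $1-p_\ell+\sum_{n\in\mathcal R\setminus\{\ell\}}p_n$ |

The *source* of valve $(e,i)$ is $(B,i)$, and the source of the repay valve is $\ell$. The registers in the sum defining $g_j$ are the *conflicts* of $j$. Put $\Gamma=\sum_jp_jg_j$, and define

$$
b_n=\begin{cases}
\sum_jp_jv_{j,n}&\text{for a register},\\
1&\text{for a valve},\\
p_--600p_+-17\Gamma&\text{for an auditor}.
\end{cases}
$$

Each $b_n$ is multilinear, does not involve $p_n$, and satisfies $|b_n|<10^5$. In this appendix, set

$$
\gamma=10^{-5}\min\{\nu,U/4,1-U\},\qquad\lambda=\alpha\gamma,\qquad k=\lceil\log_2(170/\gamma)\rceil .
$$

Hunt pays as in the Stag Hunt, and Gather pays $U-\gamma b_n(\mathbf a)$. These rewards lie in $[0,1]$ and are within $\nu$ of the Stag Hunt. With $\chi_n=\prod_{n'\ne n}p_{n'}$, update (1) becomes

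$$
z_{n,t+1}=z_{n,t}+\lambda b_n+\alpha\chi_n-\alpha d_n,\qquad d_n=U-u_n^{\mathtt H}+u_n^{\mathtt G}.
\tag{10}
$$

The mediator can choose each $d_n$ freely in $[0,2U]$.

**Proof of Thm. 5.1(1).** While all logits are at most 0, we have $\chi_n\le2^{1-k}\le\gamma$. Without payments $d_n=U$, so every logit falls by at least $\alpha U/2$ per step. ∎

### C.2 An Empty Automaton

**Proof of Thm. 5.1(3).** Let $z^+$ be the vector of positive parts of the register logits. We show by induction that

$$
\Lambda(z^+)+z_o\le0\qquad\text{for every auditor }o.
\tag{11}
$$

This holds at the start. It implies that every auditor hunts with probability at most $1/2$, so that $\prod_np_n\le2^{-k}\le\nu$.

Assume (11) at some step. Add the increments $\lambda p_jv_j$ to the register logits one valve at a time. At every intermediate point, each logit is within $7\cdot68\lambda<1$ of its value at the start of the step.

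If $j\ne+$ and $g_j<1/4$, the source of $j$ starts above $\log3$ and its conflicts start below $-\log3$. These logits keep their signs at every intermediate point. We now bound the change in $\Lambda(z^+)$ using Lem. 3.4.

- *The borrow valve* increases it by at most $2\cdot7\cdot42\,\lambda p_+\le600\lambda p_+$.
- *A valve $j=(e,i)$* increases it by at most $4\lambda p_j$. If $g_j<1/4$, the new positive part is at most $z^++S_e(\lambda p_j\mathbf e_i)$, with $\lambda p_j\mathbf e_i\le z_B^+$ and all other banks outside $B\cup B'$ empty. In that case there is no increase. In both cases the change is at most $16\lambda p_jg_j$.
- *The repay valve* never increases it. If $g_-<1/4$, then $z^+$ is a multiple of $[\mathbf e_1]_X$ before and after the increment, so $\Lambda$ falls by at least $\lambda p_-$. In both cases the change is at most $-\lambda p_-+4\lambda p_-g_-$.

Adding the auditor's increment $\lambda b_o$, the left side of (11) has so far changed by at most $-\lambda\Gamma$.

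Next consider the terms $\alpha\chi_n$, where $n$ is a register or the auditor $o$. Choose a register $n'\notin\{n,\ell\}$. The product $\chi_n$ contains $p_-$, $p_{n'}$ and at least $k-1$ auditor probabilities. Hence

$$
\chi_n\le2^{1-k}p_-p_{n'}\le2^{1-k}\Gamma .
$$

These terms add at most $(2\cdot42+1)\alpha2^{1-k}\Gamma\le\lambda\Gamma$. Finally, the terms $-\alpha d_n$ cannot increase the left side of (11). This completes the induction. ∎

### C.3 A Nonempty Automaton

**Proof of Thm. 5.1(2).** By Lem. 3.3, after taking a power, some product $M$ satisfies $M\mathbf e_1=\rho\,\mathbf e_1$ with $\rho\ge100$. Let $L$ be a large multiple of $\alpha U$. Asymptotic notation refers to $L\to\infty$.

Whenever $\chi_n\le\gamma$, update (10) lets the mediator give agent $n$ any increment in $[-\alpha U,\lambda b_n]$. This condition holds if all logits are at most 0. For large $L$, it also holds if at least two valves have logit $-L$.

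*Operations.* First move all logits to $-L$ at speed $\alpha U$. From then on, unless stated otherwise, hold each valve at $-L$ and give each register and auditor the increment $\lambda b_n$.

The *operation* $(j,\tau)$ raises valve $j$ to logit 0, holds it there for $\lfloor2\tau L^2/\lambda\rfloor$ steps, and returns it to $-L$. The two ramps take $O(L)$ steps. Over the operation, $\sum_t\lambda p_{j,t}=\tau L^2+O(L)$, so the register logits change by $\tau L^2v_j+O(L)$.

We will use $O(1)$ operations and $O(L^2)$ steps. The valves held at $-L$ therefore contribute $O(L^2\exp(-L))=o(1)$ in total to every register and auditor.

*Borrowing, multiplying and repaying.* Perform $(+,1/7)$, and initialize an ideal state $x=[\mathbf e_1]_X$. Before each later operation, lower every register with $x_n=0$ until its logit is at most $-L$.

Follow the triangles that spell $M$. On an edge $e=(B,B')$, for each $i$ with $x_{B,i}>0$, perform $((e,i),x_{B,i})$ and apply the corresponding transfer to $x$. This leads to $x=[\rho\,\mathbf e_1]_X$. Then perform $(-,\rho)$.

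By induction, each operation after the first starts with register logits $L^2x+O(L)$. Its conflicts have $x_n=0$, so their logits stay below $-L+o(1)$. Its source falls by $\lambda/2+o(1)$ per holding step and ends above $-O(L)$. The source logit is therefore at least $L$, except during $O(L)$ steps. It follows that $\sum_t\Gamma_t=O(L)$.

After repayment, all valves are at $-L$ and all registers are above $-O(L)$. For large $L$, each auditor has logit

$$
(\rho-600/7)L^2+O(L)\ge L^2 .
$$

*The final push.* Set every $d_n=0$. By symmetry, the valves keep a common logit, which rises by at least $\lambda$ per step. Each register is the source of at most six valves, so it has $b_n\ge7p_+-6p_+=p_+$.

After $O(L)$ steps, all valves and registers have logits at least $L$. The auditors lose only $O(L)$ during these steps, so their logits are also at least $L$. The steering gap is then at most $N\exp(-L)$, which tends to 0. ∎

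## D Missing Proofs in Section 6

**Proof of Cor. 6.1.** In each case, the contrary would decide emptiness and contradict Thm. 3.2.

For (1), the value $C^*$ is 0 for a nonempty automaton and lies in $[0.99c,\,4/\alpha]$ for an empty one.

For (2), a nonempty automaton gives $\sup_T\mathrm{OPT}_T=\beta$. For an empty one, every run either costs more than $c$ or ends with goal value at most $0.01$. Hence

$$
\sup_T\mathrm{OPT}_T\le\max\{\beta-c,\ 0.01\beta\}\le\beta-0.99\min\{\beta,c\}.
$$

For (3), note that the dynamics (1) are deterministic. For fixed $T$, the minimum over $\psi$ of $\Delta_{\psi,T}+C_{\psi,T}/c$, or of $\Delta_{\psi,T}$, therefore equals a minimum over payment sequences in $[0,U]^{2NT}$. The function being minimized is computable and has a computable Lipschitz constant. A grid search finds its minimum within $1/10$.

Given a computable bound on the horizon, run this search for every $T$ up to the bound. For a nonempty automaton, one of the minima is at most $1/4$. For an empty one, all of them are at least $3/4$. The search distinguishes the two cases. ∎
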